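# Regret in the worst equilibrium of linear bandit games with private contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Truthful mechanisms for contextual bandits often give the same lottery to agents with different contexts. These agents are indifferent among several reports, yet the system learns only by trusting them. We ask what regret can be guaranteed in *every* equilibrium of the game of Hu and Duan. With three or more arms, a small perturbation generically removes all ties. With two arms this is impossible, and the answer depends on the additive structure of the arrival probabilities $\beta_n$. For the hardest Gaussian prior, the optimal Bayesian regret is linear if $\beta_i=\beta_j$ for two contexts. Otherwise, up to logarithms, it is $T^{3/4}$ if some $\beta_i=\beta_j+\beta_k$, failing that $T^{2/3}$ if some $\beta_i+\beta_j=\beta_k+\beta_l$, and $T^{4/7}$ in all remaining cases. Longer relations and the number of contexts do not affect the exponent. One mechanism attains all four rates.

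## 1 Introduction

Hu and Duan [8] introduced a linear bandit game in which each agent sees the history and reports a private context to maximize her own expected reward. They make Thompson sampling truthful by means of a linear program, and they bound its regret for two contexts under truthful reporting.

However, truthfulness only makes an honest report one of the best responses. Their explicit feasible solution gives a whole cluster of contexts the same lottery, while their posterior update needs to know which member arrived. Their condition for strict incentives [8, Lemma 4.1] requires fewer contexts than arms. In a trial comparing a new treatment with a control, it never holds. A patient does as well as possible by revealing only which treatment she prefers. If patients reveal nothing more, the system observes a mixture of rewards, and it must use the frequencies of the contexts to decide which component belongs to whom.

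We determine the cost of this problem. Our contributions are as follows.

- For three or more arms, we show that under a generic condition on the prior, any truthful mechanism can be made strictly truthful at $O(1)$ extra regret, for any number of contexts.
- For two arms, we give a mechanism with Bayesian regret $\tilde O(T^{\gamma})$ in every equilibrium, where $\gamma\in\{1,3/4,2/3,4/7\}$ is determined by the arrival probabilities. The main tool is a volume bound for the mixtures whose labelled means are poorly determined by their moments.
- For every vector of arrival probabilities, we give a fixed prior under which no mechanism improves on $\gamma$. All four exponents exceed the $1/2$ that explore-then-commit achieves with honest agents.

### 1.1 Related work

The closest work after [8] is by Immorlica et al. [9], who study incentivized exploration when types are never revealed. Their state space is finite and their history is hidden from the agents. Their Example 3.2 shows that equally likely types can make two states indistinguishable, and our Lemma 3.1 uses the same symmetry. The other three rates come from nearly indistinguishable states, which a fixed finite state space does not have. Kleine Buening et al. [10] bound regret in all equilibria of a different game, in which the arms are strategic. Requiring good outcomes in every equilibrium is the viewpoint of implementation theory [12], and Lemma 3.2 uses the perturbation idea of Abreu and Matsushima [1].

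For Gaussian location mixtures, Chen [2], Heinrich and Kahn [7], and Wu and Yang [13] study local and worst-case rates for the unlabelled mixing distribution. We borrow moment matching and Hermite moment estimates from this literature, and the comparison of divergences with moments from Doss et al. [3]. Lindberg et al. [11] study algebraic identifiability with known weights. These results do not give the average-case control of labelled means that we need. To our knowledge, the worst-equilibrium regret of the game in [8] has not been studied.

## 2 Problem formulation

There are $K$ arms and $N\ge2$ linearly independent contexts $\chi_1,\dots,\chi_N$. At each time $t\le T$, the private context $x_t$ independently equals $\chi_n$ with known probability $\beta_n>0$. Write $\beta(S)=\sum_{n\in S}\beta_n$ and $\beta_{\min}=\min_n\beta_n$. Arm $k$ yields reward $x_t^\top\theta_k+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,1)$.

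Let $y_k=(\chi_n^\top\theta_k)_{n\in[N]}$. A prior is *admissible* if the $y_k$ are independent and each is either known or has a nonsingular Gaussian law. By linear independence, every such law arises from Gaussian priors on the $\theta_k$. For two arms we write $u=y_1$ and $v=y_2$.

A mechanism $\pi$ knows $T$ and has a finite, ordered message set. At time $t$ it publishes the history $\mathcal F_t$ of messages, arms and rewards, together with a lottery over arms for each message. The agent sends a message, and the arm $a_t$ is drawn from its lottery.

**Definition 2.1.** An *equilibrium* $\sigma$ specifies a distribution over messages for each time, history and context. Every message used must maximize the agent's expected reward under the posterior given $\mathcal F_t$, computed from $\pi$ and $\sigma$.

Equilibria exist by induction on $t$. A truthful mechanism in the sense of [8] uses contexts as messages and has honest reporting as one equilibrium. We study
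$$\mathcal R(\pi,\sigma)=\mathbb E\sum_{t=1}^T\Big(\max_kx_t^\top\theta_k-x_t^\top\theta_{a_t}\Big),\qquad \mathcal R^*(T)=\inf_\pi\sup_\sigma\mathcal R(\pi,\sigma),$$
where the expectation includes the prior. The *class* of $\beta$ is the first row below that applies, with distinct indices.

| Class | Relation | $\gamma$ | Example |
|---|---|---|---|
| I | $\beta_i=\beta_j$ | $1$ | $(1,1)/2$ |
| II | $\beta_i=\beta_j+\beta_k$ | $3/4$ | $(1,2,3)/6$ |
| III | $\beta_i+\beta_j=\beta_k+\beta_l$ | $2/3$ | $(4,5,6,7)/22$ |
| IV | none of these | $4/7$ | $(1,2)/3$ |

Throughout, $T$ is large and $L=\ln T$. Constants $c,C>0$ may depend on $N,K,\beta$ and the prior. We write $X\lesssim Y$ for $X\le L^CY$.

## 3 Performance analysis of truthful mechanisms under tie-breaking

With honest agents, explore-then-commit has Bayesian regret $O(\sqrt T)$ for every $\beta$. Indeed, $\lceil\sqrt T\rceil$ pulls of each arm estimate each unknown gap with variance $O(T^{-1/2})$. The gap has a bounded prior density, so each later round costs $O(T^{-1/2})$. Other equilibria can be much worse.

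**Lemma 3.1.** *Let $K\ge2$, $\beta_i=\beta_j$ for some $i\ne j$, and $y_k\sim\mathcal N(0,I)$ for all $k$. Every mechanism has an equilibrium with regret at least $cT$.*

*Proof.* Let each agent send her first best response. We claim that the posterior remains a product over arms, with each factor invariant under exchanging coordinates $i$ and $j$. If this holds at time $t$, contexts $i$ and $j$ send the same message. The set $S$ of contexts that send the observed message therefore contains both or neither. The likelihood $\sum_{n\in S}\beta_n\phi(r_t-y_{a_t,n})$, where $\phi$ is the standard normal density, preserves the invariance.

The two contexts thus always receive the same lottery, and each round costs at least
$$\beta_i\,\mathbb E\big[\max_ky_{k,i}+\max_ky_{k,j}-\max_k(y_{k,i}+y_{k,j})\big]>0.\qquad\square$$

With at least three arms, such failures require a special prior. Let $z_n^t\in\mathbb R^K$ be the vector of posterior mean rewards of context $n$, centered to have sum zero and computed as if past reports were honest.

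**Lemma 3.2.** *Let $K\ge3$, and suppose $z_1^1,\dots,z_N^1$ are pairwise linearly independent. For every truthful mechanism $\pi$, there is a mechanism whose equilibria are all almost surely honest and whose regret exceeds the honest regret of $\pi$ by $O(1)$.*

*Proof.* In each round, use $\pi$ with probability $1-T^{-2}$. Otherwise give report $j$ the lottery $(\mathbf 1+z_j^t/\|z_j^t\|_2)/K$. By Cauchy–Schwarz, honesty is the unique best response whenever the $z_n^t$ are pairwise independent.

For a fixed sequence of contexts and arms, each $z_n^t$ is affine in the rewards. The Gram determinant of each pair is therefore a polynomial in the rewards. It is nonzero when all rewards equal their prior means, so it is almost surely nonzero. Honesty follows by induction. The perturbation is ever used with probability at most $1/T$, independently of $\theta$, so it costs $O(1)$. $\square$

With two arms, all the $z_n^t$ are collinear, and contexts that strictly prefer the same arm have identical best responses. From now on $K=2$.

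## 4 Moment-testing mechanism

For nonempty $S\subseteq[N]$, define
$$f_{S,v}(r)=\sum_{n\in S}\frac{\beta_n}{\beta(S)}\phi(r-v_n),\qquad M_{S,\ell}(v)=\sum_{n\in S}\frac{\beta_n}{\beta(S)}v_n^\ell,$$
$$d_S(v,w)=\max_{1\le\ell\le2N}|M_{S,\ell}(v)-M_{S,\ell}(w)|.$$
We omit $S$ when $S=[N]$. We use two standard facts (cf. [3, 13]).

**(F1)** Let $v\in[-L,L]^N$, and take $m\le T$ samples from $f_{S,v}$. Except with probability $T^{-\omega(1)}$, the sample average of the Hermite polynomial $\mathrm{He}_\ell$ is within $\rho_m=L^{2N+2}/\sqrt m$ of $M_{S,\ell}(v)$ for every $\ell\le2N$. Indeed, these averages are unbiased, and Hoeffding's inequality applies after truncating the samples at $\pm2L$.

**(F2)** If the coordinates of $v,w$ in $S$ lie in a fixed bounded interval and $\psi$ is smooth there, then
$$\Big|\sum_{n\in S}\beta_n\big(\psi(v_n)-\psi(w_n)\big)\Big|\le C\|\psi\|_{C^{2N}}\,d_S(v,w),\qquad \mathrm{KL}(f_{S,w}\|f_{S,v})\le Cd_S(v,w)^2.$$
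For the first bound, replace $\psi$ by its Newton interpolation polynomial at the at most $2N$ points involved. For the second, apply the first to $\psi(x)=e^{rx-x^2/2}$ and bound the $\chi^2$ divergence using $f_{S,v}(r)\ge c\phi(r)e^{-C|r|}$.

**Mechanism 1.** The messages are $1$ and $2$. For $m=1,2,4,\dots$, until time $T$:

1. Assign arms regardless of messages until each arm has $m$ pulls.
2. Let $\mathcal C_k$ be the set of $w\in[-L,L]^N$ whose first $2N$ moments are within $\rho_m$ of the Hermite averages of arm $k$. For a known arm, let $\mathcal C_k=\{y_k\}$.
3. Test whether each context $n$ has an arm $\alpha(n)$ that is within $m/T$ of optimal for all parameters in $\mathcal C_1\times\mathcal C_2$.
4. If so, leave the loop and give every remaining agent the arm she names.

The mechanism does not need to know which equilibrium is played.

## 5 Regret analysis under all equilibria

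**Theorem 5.1.** *For every $\beta$ and every admissible prior, Mechanism 1 has regret $\lesssim T^\gamma$, uniformly over its equilibria.*

*Proof.* Class I is trivial. For the other classes, put
$$p=2(1-\gamma)\in\{\tfrac12,\tfrac23,\tfrac67\},\qquad q=1+\gamma=2-p/2.$$
Call a point $v$ of a cube *$(\epsilon,\delta)$-ambiguous* if some $w$ in that cube has $d(v,w)\le\epsilon$ and $\|v-w\|_\infty\ge\delta$. The following lemma is proved in Appendix A.

**Lemma 5.2.** *In classes II–IV, for all $\epsilon,\delta>0$, the $(\epsilon,\delta)$-ambiguous points of $[-1,1]^N$ have volume at most $C\ln^N(2+1/\epsilon)\,\epsilon^p\delta^{-q}$.*

Let $E$ be the event that $u,v\in[-L,L]^N$ and that all the sets $\mathcal C_k$ contain the true parameters. Exploration rewards are samples from $f_u$ and $f_v$ in every equilibrium, so (F1) gives $\mathbb P(E^c)=T^{-\omega(1)}$.

Suppose $E$ holds and the test fails at $m$. For some context $i$, the set $\mathcal C_1\times\mathcal C_2$ then allows both a gap above $m/T$ and a gap below $-m/T$. One of these differs from the true gap by at least $|v_i-u_i|+m/T$. Choose $\delta\in\{2^lm/T:l\ge-1\}$ with
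$$2\delta\le|v_i-u_i|+m/T<4\delta .$$
Then an unknown arm, say $v$, is $(2\rho_m,\delta)$-ambiguous in $[-L,L]^N$, and $|v_i-u_i|\le4\delta$.

Translating such a $v$ by $x\mathbf 1$, with $|x|\le L$, gives an $(L^C\rho_m,\delta)$-ambiguous point of $[-2L,2L]^N$. For fixed $u$, each line parallel to $\mathbf 1$ meets the slab $|v_i-u_i|\le4\delta$ in length $O(\delta)$. By Fubini's theorem and Lemma 5.2 after rescaling, these $v$ have volume $\lesssim\delta\cdot m^{-p/2}\delta^{-q}$. The prior density of $v$ is bounded and $q>1$. Summing over $\delta$, contexts and arms gives
$$\mathbb P(E,\text{ the test fails at }m)\lesssim m^{-p/2}(m/T)^{1-q}=T^\gamma/m.$$
Hence the last phase begun, $\hat m$, satisfies $\mathbb E[\hat m\mathbf 1_E]\lesssim T^\gamma$.

After the loop, each agent chooses an arm of highest posterior mean. Her expected reward is therefore at least that of the rule $\alpha$, which is a function of the history. Exploring and then following $\alpha$ costs at most $(4L+1)\hat m$ on $E$. By Cauchy–Schwarz, its expected cost on $E^c$ is $o(1)$. $\square$

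## 6 Regret analysis under the reticent equilibrium

Fix any mechanism, and let $G_t=\{n:\mathbb E[v_n-u_n\mid\mathcal F_t]>0\}$. In the *reticent equilibrium*, contexts in $G_t$ send the first message that maximizes the probability of arm 2. The others send the first message that minimizes it.

A round is *split* if two different messages are in use. The *cell* of a round is the set $S$ of contexts that send the observed message, so $S=[N]$ in an unsplit round. Given the cell, a reward of arm 2 has density $f_{S,v}$. The likelihood factorizes over the arms, so $u$ and $v$ remain independent under the posterior.

**Theorem 6.1.** *Let $\beta$ be in class II, III or IV, and let $\Pi$ be any nonsingular Gaussian prior for $v$. There is a prior for $u$, independent of $T$, under which every mechanism has regret $\gtrsim T^\gamma$ in its reticent equilibrium. This prior is a nonsingular Gaussian in classes II and III, and a point mass in class IV.*

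*Proof.* We construct a decoy $v^-$, under which everyone should receive arm 1, and a target $v^+$ with almost the same reward distribution.

**Construction.** To *place* a pair $\{i,j\}$, $i<j$, at $(x,s)$ means to set
$$v_i=x+s\sqrt{\beta_j/\beta_i},\qquad v_j=x-s\sqrt{\beta_i/\beta_j}.$$
The pair then has weighted mean $x$ and variance $s^2$. A singleton placed at $(x,s)$ gets the value $x$. We partition $[N]$ into *groups*, each with an integer *site*. Let $c_1>0$ be the small constant fixed in Appendix B. All draws below are uniform and independent.

In classes II and III, choose disjoint groups $A,B$ with $\beta(A)=\beta(B)$ and $|B|=2$, where $|A|=1$ in class II and $|A|=2$ in class III. Their sites are $0$ and $4$. Put $\delta=1$, and let $h=T^{-1/4}$ in class II and $h=T^{-1/6}$ in class III. Draw $x_A,x_B$ within $c_1$ of their sites and $s_A,s_B\in[h,2h]$, except that $s_A=s_B$ in class II. The decoy places $A$ at $(x_A,s_A)$ and $B$ at $(x_B,s_B)$. The target exchanges these placements. Let $u^0$ equal $2$ on $A$ and $6$ elsewhere, and take $u\sim\mathcal N(u^0,\varsigma^2I)$ for a small constant $\varsigma>0$.

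In class IV, let $A=\{1,2\}$ have site $0$. Put $h=T^{-1/7}$ and $\delta=\frac h2\sqrt{\beta_2/\beta_1}$. Draw $x_A\in[-\delta,\delta]$ and $s_A\in[-2h,-h]$. The decoy places $A$ at $(x_A,s_A)$, and the target places it at $(x_A,-s_A)$. Take $u=u^0=(0,6,\dots,6)$.

In all classes, each remaining label $n$ is a group with site $-n$. Draw $v_n^-=v_n^+$ within $c_1$ of that site. The construction has three properties.

- **(P1)** We have $u_n^0-v_n^-\ge\delta$ for all $n$, and $u_n^0-v_n^-\ge1$ for some $n$. Also $v_n^+-u_n^0\ge\delta$ for some $n$.
- **(P2)** Each of $v^\pm$ is uniform on a bounded set whose volume has order $\nu$, where $\nu=h$ in class II and $\nu=h^2$ otherwise. In every class, $\nu\delta T$ has order $T^\gamma$.
- **(P3)** The two parameters have equal means at each site, and equal variances in classes III and IV. Thus $d(v^-,v^+)$ is $O(h^2)$ in class II and $O(h^3)$ otherwise. In every class $d(v^-,v^+)^2\le C/(\delta T)$, and $d_S(v^-,v^+)\le C\delta$ for all $S$.

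**Few informative pulls.** Let $\mathbb P_w$ denote the law of the game when $v=w$ and $u$ is drawn from its prior. Split rounds reveal labels, so we must show that the mechanism cannot keep the agents' beliefs apart. The following lemma is proved in Appendix B.

**Lemma 6.2.** *There is a constant $C_0$ such that the following holds with $m=\lceil C_0\delta^{-2}\ln L\rceil$, uniformly over mechanisms and decoys. With $\mathbb P_{v^-}$-probability $1-o(1)$, whenever at least $m$ rewards of arm 2 with cell $S$ have been observed before a time $t\le T$,*
$$\mathbb E[M_{S,1}(v)\mid\mathcal F_t]\le M_{S,1}(v^-)+\delta/2 .$$

Let $U=\{\|u-u^0\|_\infty\le\delta/2\}$. By factorization of the likelihood, the posterior mean of $u$ is also its conditional mean under $\mathbb P_{v^-}$. For small $\varsigma$, Doob's inequality shows that with probability at least $0.9$, the event $U$ holds and this posterior mean always stays within $\delta/2$ of $u^0$. In class IV this is automatic.

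On that event, (P1) shows that $G_t=S\neq\emptyset$ violates the inequality of Lemma 6.2. Hence, up to a further probability $o(1)$, agents in $G_t$ receive arm 2 in at most $2^Nm$ split rounds. These agents have the larger probability of arm 2. Each pull of arm 2 in a split round therefore goes to one of them with conditional probability at least $\beta_{\min}$.

Let $X$ and $X'$ count the pulls of arm 2 in unsplit and split rounds, respectively. With $m'=\lceil2^{N+1}m/\beta_{\min}\rceil$, a Chernoff bound gives
$$\mathbb P_{v^-}(U,\ X'\le m')\ge0.8 .$$

**Change of measure.** Put $m''=\beta_{\min}\delta T/4$. All contexts receive the same lottery in an unsplit round, so by (P1) the regret under $v^-$ is at least $\frac12\beta_{\min}\mathbb E_{v^-}[X\mathbf 1_U]$. If $\mathbb P_{v^-}(U,X>m'')\ge0.3$, this is at least $c\delta T$.

Otherwise $E=U\cap\{X\le m'',X'\le m'\}$ has $\mathbb P_{v^-}(E)\ge1/2$. Stop the game as soon as $X>m''$ or $X'>m'$. By (F2), (P3) and the chain rule, the divergence between the two laws of $u$ and the stopped history is at most
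$$C(m''+1)/(\delta T)+C(m'+1)\delta^2=O(\ln L).$$
Data processing gives $\mathbb P_{v^+}(E)\ge L^{-C}$. On $E$, a fixed context prefers arm 2 by at least $\delta/2$ under $v^+$, but receives it at most $m'+m''\le\beta_{\min}T/3$ times. Except with probability $e^{-cT}$, this context arrives at least $\beta_{\min}T/2$ times. The regret under $v^+$ is therefore $\gtrsim\delta T$.

In both cases, the regrets under $v^-$ and $v^+$ sum to $\gtrsim\delta T$. The density of $\Pi$ is bounded below on bounded sets. Averaging over the construction and using (P2) gives Bayesian regret $\gtrsim\nu\delta T\gtrsim T^\gamma$. $\square$

## 7 Conclusion

By Lemma 3.1 and Theorems 5.1 and 6.1, for two arms and every $\beta$,
$$\max_{\text{admissible priors}}\ \limsup_{T\to\infty}\frac{\ln(1+\mathcal R^*(T))}{\ln T}=\gamma(\beta)\in\Big\{1,\frac34,\frac23,\frac47\Big\}.$$
The honesty of indifferent agents is thus worth a polynomial factor in regret. The hidden constants depend on $\beta$ and are not uniform near the boundaries between classes. In class IV, our lower bound uses a known control arm. We leave open whether the exponent $4/7$ can be improved when both arms are uncertain.

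## A Proof of Lemma 5.2

We may assume $\epsilon\le1/2$ and $\delta\le2$. Put
$$Q_w(x)=\prod_n(x-w_n),\qquad \Lambda_k(v,w)=\epsilon+|Q_w(v_k)|.$$
We show that $\Lambda_k$ is rarely large, and then that ambiguity forces some $\Lambda_k$ to be large.

**Lemma A.1.** *Fix $k$, $\lambda>0$ and all coordinates of $v$ except $v_k$. The set of $v_k\in[-1,1]$ for which some $w\in[-1,1]^N$ has $d(v,w)\le\epsilon$ and $\Lambda_k\ge\lambda$ has length at most $C\epsilon/\lambda$.*

*Proof.* Assume $\lambda>2\epsilon$, since otherwise the claim is trivial. We use two facts from [4, Chapters 3, 6 and 7]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, in a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is $C^1$ and monotone.

Treat $\epsilon$, $\lambda$ and the fixed coordinates as parameters, and select a witness $w(x)$ for $v_k=x$. Up to finitely many points, our set is a union of at most $C$ intervals on which $w$ is $C^1$ and every $F_\ell(x)=M_\ell(v)-M_\ell(w(x))$ is monotone. Write $Q_{w(x)}(z)=\sum_{\ell=1}^{N+1}c_\ell(x)z^{\ell-1}$. The coefficients are bounded, and
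$$\sum_{\ell=1}^{N+1}\frac{c_\ell(x)}{\ell}F_\ell'(x)=\beta_kQ_w(x)-\sum_n\beta_nQ_w(w_n)\,w_n'(x)=\beta_kQ_w(x).$$
Thus $\lambda\le C\sum_\ell|F_\ell'|$. Each $F_\ell$ is monotone and bounded by $\epsilon$, so integration bounds the length of each interval by $C\epsilon/\lambda$. $\square$

Now fix $v,w\in[-1,1]^N$ with $d(v,w)\le\epsilon$ and $\|v-w\|_\infty\ge\delta$. Sort the $2N$ points $v_n,w_n$. Cut the list at a largest gap, and repeat on each part of positive diameter. This gives a binary tree. Write $D(Z)$ for the diameter of a node $Z$. If $Z$ is the smallest node containing two points, their distance lies in $[D(Z)/(2N),D(Z)]$.

Let $A(Z)$ and $B(Z)$ be the label sets of the $v$-points and $w$-points of $Z$. Denote their sizes by $a$ and $b$, and call $a-b$ the *excess*. A node is:

- *balanced* if $\beta(A(Z))=\beta(B(Z))$;
- *matched* if $A(Z)=B(Z)$;
- *mixed* if it is balanced but not matched;
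- *terminal* if it is balanced and has unbalanced children.

For terminal $Z$, let $Y_n$ be the smallest node containing $Z$ and $w_n$, and put $s(Z)=\prod_nD(Y_n)$.

**Lemma A.2.** *If $Z$ is terminal, then $\max_k\Lambda_k\ge c\,s(Z)$.*

*Proof.* Let $D=D(Z)$. Extend the interval spanned by the left child of $Z$ by $D/(4N)$ on each side. Let $\Gamma$ be the circle in $\mathbb C$ with this diameter. It encloses exactly the points of that child and has distance at least $D/(4N)$ from all $2N$ points. The child is unbalanced, and there are finitely many subset sums of $\beta$. Hence
$$F(z)=\sum_n\beta_n\Big(\frac1{z-v_n}-\frac1{z-w_n}\Big)$$
satisfies $|\oint_\Gamma F|\ge c$, so $|F(z)|\ge c/D$ for some $z\in\Gamma$. Moreover,
$$|z-w_n|\ge\max\{D/(4N),\ D(Y_n)/(2N)-2D\}\ge cD(Y_n),$$
and therefore $|Q_w(z)|\ge c\,s(Z)$.

The polynomial $x\mapsto(Q_w(z)-Q_w(x))/(z-x)$ has degree $N-1$ and bounded coefficients. Since $d(v,w)\le\epsilon$,
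$$Q_w(z)F(z)=\sum_k\frac{\beta_kQ_w(v_k)}{z-v_k}+O(\epsilon).$$
Taking absolute values and multiplying by $D\le2$ proves the claim. $\square$

Let $g$ be the smallest of the $N-1$ gaps between consecutive coordinates of $v$, and let $W$ be their product. The next lemma is where the class of $\beta$ enters.

**Lemma A.3.** *If $g>0$, some terminal node $Z$ satisfies $W\le C\,(g\,s(Z))^p\delta^{-q}$.*

*Proof.* Deleting the common labels of a mixed node leaves two disjoint nonempty sets of equal weight. Mixed nodes therefore obey the following restrictions.

- In all three classes, excess at least $0$ implies $a\ge2$.
- In classes III and IV, excess $1$ implies $b\ge2$.
- In class IV, excess at least $0$ implies $a\ge3$, and excess at least $-1$ implies $a\ge2$.

Nodes with $a\ge2$ have children, because $g>0$. We also use a descent rule. *If a mixed node has excess at least $e\in\{-1,0,1\}$ and has balanced children, then one child is mixed with excess at least $e$.* Indeed, if one child is matched, the other inherits the excess. Otherwise both are mixed, and one has excess at least $\lceil e/2\rceil\ge e$.

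Call a mixed node *rich* if its excess is at least $1$ in classes II and III, or at least $2$ in class IV. By the restrictions above, rich nodes satisfy
$$p(b+1)\le a-1.\tag{1}$$

**The trunk.** Fix $n$ with $|v_n-w_n|\ge\delta$. From the root, descend through matched nodes containing label $n$ for as long as possible. These nodes have diameter at least $\delta$. Then descend through rich nodes for as long as possible. Call this path the trunk.

If the trunk ends at a terminal node, call that node $Z_1=Z_2$ and put $f_1=f_2=p/2$.

**The branches.** Otherwise the last node of the trunk has two mixed children, neither of them rich. Their excesses are $(0,0)$ or, in class IV only, $(1,1)$ or $(1,-1)$. The descent rule extends the children to two branches that end at terminal nodes $Z_1,Z_2$ and maintain the excess bounds in the table. For $y\in\{0,p\}$, every node of branch $i$ satisfies $(a-1-y)/b\ge\kappa_i(y)$.

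| Class | Excesses at least | $\kappa_1(y)$ | $\kappa_2(y)$ |
|---|---|---|---|
| II, III | $0,\ 0$ | $(1-y)/2$ | $(1-y)/2$ |
| IV | $0,\ 0$ | $(2-y)/3$ | $(2-y)/3$ |
| IV | $1,\ -1$ | $(2-y)/2$ | $(1-y)/3$ |

Fix a pair of $v$-points at distance $g$. Let $y_i=p$ if the first node of branch $i$ contains this pair, and let $y_i=0$ otherwise. At most one $y_i$ is nonzero. In the three rows, $\kappa_1(y_1)+\kappa_2(y_2)$ is thus at least $1-p/2$, $(4-p)/3$ and $4/3-p/2$, respectively. Each is at least $p$ in its class. We can therefore choose $f_1,f_2\ge0$ with $f_1+f_2=p$ and
$$f_ib\le a-1-y_i\quad\text{at every node of branch }i.\tag{2}$$

**Integration over scales.** For $r>D(Z_i)$, let $Z_i(r)$ be the largest node of diameter less than $r$ on the path from the root to $Z_i$. Let $b_i(r)$ be its number of $w$-points, with $b_i(r)=0$ for $r\le D(Z_i)$. Let $H(r)$ count the gaps of $v$ smaller than $r$. We claim that for $0<r\le2$,
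$$f_1b_1(r)+f_2b_2(r)+p\mathbf 1\{r>g\}\le H(r)+q\mathbf 1\{r>\delta\}.\tag{3}$$

Suppose first that $Z_1(r)=Z_2(r)$ lies on the trunk, so that $H(r)\ge a-1$. If this node is rich, (1) gives (3). If it is matched, then $r>\delta$ and $a=b$. For $b=1$, use $p\le q$ and $p\mathbf 1\{r>g\}\le H(r)$. For $b\ge2$, use $p(b+1)\le b-1+q$, which holds because $p\le6/7$.

Otherwise, those $Z_i(r)$ that are defined are disjoint branch nodes. Each contributes its own $a-1$ gaps to $H(r)$. If one contains the fixed closest pair, its $y_i$ equals $p$, and (2) gives (3). If none does and $r>g$, that pair contributes a further gap to $H(r)$. This proves (3).

Finally, $w_n\in Z_i(r)$ exactly when the smallest node containing $w_n$ and $Z_i$ has diameter less than $r$. Integrating (3) against $dr/r$ over $(0,2]$ therefore gives
$$\sum_{i=1}^2f_i\ln\frac{2^N}{s(Z_i)}+p\ln\frac2g\le\ln\frac{2^{N-1}}W+q\ln\frac2\delta .$$
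Take $Z$ to be the node $Z_i$ with the larger value of $s$. $\square$

We can now prove Lemma 5.2. The points with $g<\epsilon$ have volume $O(\epsilon)$, which is within the claimed bound. Partition the other points by the order of their coordinates and the dyadic sizes of their gaps. There are $O(\ln^{N-1}(2+1/\epsilon))$ parts, and on each part $g$ and $W$ are fixed up to constant factors.

Each part has volume at most $CW$. Its projection along any coordinate has volume at most $CW/g$, because deleting a point removes one gap or merges two adjacent gaps.

By Lemmas A.2 and A.3, each ambiguous point of the part has a witness $w$ and an index $k$ with $\Lambda_k\ge\lambda:=c(W\delta^q)^{1/p}/g$. By Lemma A.1, these points have volume at most
$$CW\min\Big\{1,\frac{\epsilon}{g\lambda}\Big\}\le CW\Big(\frac{\epsilon}{g\lambda}\Big)^p\le C\epsilon^p\delta^{-q}.$$
Summing over the parts completes the proof. $\square$

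## B Proof of Lemma 6.2

We use the method of tests and prior mass from [5, 6]. It requires a comparison between large and small moment neighborhoods of the decoy.

Write $w=v^-$, and let $w^0$ be the vector of sites. The first $2N$ moments determine a measure with at most $N$ atoms, and bounded second moments keep the atoms bounded. By compactness there is $c_0>0$ with the following property. If $d_R(v,w^0)\le2c_0$, then each $v_n$ with $n\in R$ is within $1/10$ of a site, and within $R$ each site receives the same total weight as under $w^0$. Choose $c_1<1/10$ so that $d_R(w,w^0)\le c_0$ for every $R$ and all large $T$.

**Lemma B.1.** *Fix $\kappa\ge1$. For nonempty $R\subseteq[N]$, let $\epsilon_R\in[(2T)^{-1/2},1]$. Define*
$$\mathcal V^+=\{v\in[-L,L]^N:\ d_R(v,w)\le L^\kappa\epsilon_R\ \ \forall R\},$$
$$\mathcal V^-=\{v:\ \|v-w\|_\infty\le1,\ \ d_R(v,w)\le L^{-\kappa}\epsilon_R\ \ \forall R\}.$$
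*Then $\Pi(\mathcal V^+)\lesssim\Pi(\mathcal V^-)$ and $\Pi(\mathcal V^-)\ge T^{-C}$, uniformly in $w$ and $(\epsilon_R)$.*

*Proof.* It suffices to compare volumes. For a singleton group $J=\{n\}$, put $V_J=\min_{R\ni n}\epsilon_R$. For a pair $J=\{i,j\}$, let $\epsilon_1,\epsilon_2,\epsilon_3$ be the least $\epsilon_R$ with $R\cap J$ equal to $\{i\}$, $\{j\}$ and $J$, respectively. Put $\epsilon_4=\epsilon_3/(h+\sqrt{\epsilon_3})$, and let $V_J$ be the product of the two smallest of these four numbers. They will be tolerances for the four pairwise independent linear forms $v_i,v_j,x,s$, where $(x,s)$ is the placement of the pair. Let $V=\prod_JV_J\ge T^{-C}$.

**Lower bound for $\mathcal V^-$.** Perturb each singleton of $w$ by at most $cL^{-\kappa}V_J$. Perturb each pair so that its four forms change by at most $cL^{-\kappa}$ times their tolerances. These perturbations have volume $\gtrsim V$. The moments of a pair are polynomials in $(x,s)$ with no term linear in $s$, and $h\epsilon_4+\epsilon_4^2\le2\epsilon_3$. So all these perturbations lie in $\mathcal V^-$.

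**Upper bound for $\mathcal V^+$.** Call $R$ *active* if $L^\kappa\epsilon_R\le c_0$. A point $v\in\mathcal V^+$ assigns each label of an active set to a site, preserving the weight of each site within that set. We claim that on an active set $R$, either this is the original assignment, or $R\supseteq A\cup B$ and only $A$ and $B$ are exchanged.

The weights are distinct, so a site that has one label both before and after must keep that label. In classes III and IV, a site with two labels cannot receive just one. By counting, every site keeps its number of labels. The singletons are then fixed, and the only possible change is an exchange of the two pairs in class III.

In class II, if $B\not\subseteq R$, every occupied site has one label and nothing moves. If $B\subseteq R$, exactly one site receives two labels. If that site is $4$, nothing moves. Otherwise site $4$ receives the unique label of weight $\beta(B)$, which is the label of $A$. Site $0$ must then receive two labels, and all other singletons are fixed, so it receives $B$. This proves the claim.

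Consider first the points with the original assignment on every active set. Apply (F2) to $x$ and $x^2$, each multiplied by a smooth cutoff around a site. For every group $J$ and active $R$, this gives
$$\Big|\sum_{n\in J\cap R}\beta_n(v_n^\ell-w_n^\ell)\Big|\lesssim\epsilon_R,\qquad\ell=1,2.$$
The same bound is trivial for inactive $R$, since then $\epsilon_R\gtrsim1$. Each singleton is thus confined to length $\lesssim V_J$. For a pair, $v_i,v_j,x$ are confined to lengths $\lesssim\epsilon_1,\epsilon_2,\epsilon_3$. Also $s^2$ is within $\lesssim\epsilon_3$ of a fixed number of order $h^2$, so $s$ lies in a set of length $\lesssim\epsilon_4$. These points have volume $\lesssim V$.

Consider next the points that exchange $A$ and $B$. If any exist, every active set meeting $A\cup B$ contains it. Let $\epsilon$ be the least $\epsilon_R$ among these sets. Each pair among $A,B$ has $\epsilon_1,\epsilon_2\gtrsim1$, so $V_J\gtrsim\epsilon^2/(h+\sqrt\epsilon)$. A singleton $A$ has $V_A=\epsilon$.

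The same cutoffs confine the means of $A$ and $B$ to lengths $\lesssim\epsilon$. In class III, each variance is within $\lesssim\epsilon$ of a fixed number of order $h^2$. In class II, the variance of $B$ is $\lesssim\epsilon$, and $h=T^{-1/4}\le2\sqrt\epsilon$. In both cases each $s$ lies in a set of length $\lesssim\epsilon/(h+\sqrt\epsilon)$. The other groups are treated as before, so the volume is again $\lesssim V$. $\square$

We now prove Lemma 6.2. By a union bound, it suffices to fix $S$. Put $y(v)=M_{S,1}(v)-M_{S,1}(w)$. Let $\tau$ be the first time at which at least $m$ rewards of arm 2 with cell $S$ have been observed and $\mathbb E[y(v)\mid\mathcal F_\tau]>\delta/2$.

We may draw the rewards of arm 2 from independent streams, one with law $f_{R,v}$ for each cell $R$. Let $\Lambda_t(v)$ be the likelihood ratio of $v$ to $w$ at time $t$, and let $D_t=\int\Lambda_t\,d\Pi$. The posterior of $v$ is $\Lambda_t\,d\Pi/D_t$.

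Let $N_R$ be the number of rewards observed from stream $R$ before $\tau$. The *profile* consists of the powers of two $n_R$ with $n_R/2<1+N_R\le n_R$. There are at most $L^{C_1}$ profiles, where $C_1$ depends only on $N$. Fix a profile, and let $E$ be the event that $\tau\le T$ with that profile. Apply Lemma B.1 with $\epsilon_R=n_R^{-1/2}$ and $\kappa=\max\{C_1+1,2N+3\}$.

**The denominator.** Let $\bar{\mathbb P}$ be the average of $\mathbb P_v$ under $\Pi$ conditioned on $\mathcal V^-$. Stop the game when some stream $R$ has supplied $n_R$ rewards. By (F2), convexity of KL and Pinsker's inequality, the stopped laws under $\mathbb P_w$ and $\bar{\mathbb P}$ are within $CL^{-\kappa}$ in total variation.

The event $E'=E\cap\{D_\tau<\Pi(\mathcal V^-)/2\}$ is determined by the stopped history. Its definition gives $\bar{\mathbb P}(E')\le\mathbb P_w(E')/2$. Hence
$$\mathbb P_w(E')\le CL^{-\kappa}.\tag{4}$$

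**The tests.** Choose a constant $\xi$ such that a sample from $f_{S,w}$ exceeds $\xi$ in absolute value with probability at most $\beta_{\min}/8$. Let $H$ be the event that the following three conditions hold at time $\tau$.

1. The first $m$ rewards of stream $S$ have average within $\delta/8$ of $M_{S,1}(w)$.
2. At most a fraction $\beta_{\min}/4$ of them exceed $\xi$ in absolute value.
3. For each $R$ with $N_R\ge1$, the Hermite averages of its observed rewards are within $\rho_{N_R}$ of the moments $M_{R,\ell}(w)$, $\ell\le2N$.

By Chebyshev's inequality and (F1), with a union bound over sample sizes, $\mathbb P_w(\tau\le T,H^c)=o(1)$.

**The numerator.** On $E$ we have $\int_{y>\delta/4}y\Lambda_\tau\,d\Pi\ge\delta D_\tau/4$. Changing measure at $\tau$ gives
$$\mathbb P_w\big((E\setminus E')\cap H\big)\le\frac{8}{\Pi(\mathcal V^-)}\int_{y>\delta/4}\frac{y(v)}\delta\,\mathbb P_v(E\cap H)\,d\Pi(v).\tag{5}$$
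The region outside $[-L,L]^N$ contributes $T^{-\omega(1)}$, by the Gaussian tail bound.

If $v\in[-L,L]^N\setminus\mathcal V^+$, some $R$ has $d_R(v,w)>L^\kappa\epsilon_R$. Since $d_R(v,w)\le2L^{2N}$, on $E$ this forces $N_R\ge1$ and $d_R(v,w)>2\rho_{N_R}$. By condition 3 and (F1), this region also contributes $T^{-\omega(1)}$.

Finally, let $v\in\mathcal V^+$ with $y>\delta/4$. If $|v_n|\le\xi$ for all $n\in S$, the stream is uniformly sub-Gaussian, and condition 1 has probability at most $2e^{-cmy^2}$. Otherwise each reward exceeds $\xi$ in absolute value with probability at least $\beta_{\min}/2$. Condition 2 then has probability at most $e^{-cm}$, while $y\le2L$.

Since $m\ge C_0\delta^{-2}\ln L$ and $\delta\le1$, in both cases the integrand in (5) is at most $CL^{1-cC_0}$. By Lemma B.1, the right side of (5) is at most $L^{C-cC_0}+T^{-\omega(1)}$, where $c$ and $C$ do not depend on $C_0$. Choose $C_0$ so that this is $O(L^{-C_1-1})$. Summing (4) and (5) over all profiles, and adding $\mathbb P_w(\tau\le T,H^c)$, gives $\mathbb P_w(\tau\le T)=o(1)$. $\square$
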